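\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}

\renewcommand\phi{\varphi}
\renewcommand\epsilon{\varepsilon}
\newcommand\R{\mathbb{R}}
\newcommand\cA{\mathcal{A}}
\DeclareMathOperator\conv{conv}
\DeclareMathOperator\cc{cc}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\tw{tw}
\DeclareMathOperator\sd{sd}
\DeclareMathOperator\ev{ev}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Thm}[equation]{Theorem}
\newtheorem{Prop}[equation]{Proposition}
\newtheorem{Cor}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{Ex}[equation]{Example}
\newtheorem{Rem}[equation]{Remark}

\begin{document}
\title[The Worst-Case Size of Semidefinite Approximations]{A Note on the Worst-Case Size of Semidefinite Approximations of Convex Semialgebraic Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A symmetric convex body in $\R^N$ can be approximated to accuracy $\epsilon\leq 1$ by the convex hull of $(5/\epsilon)^N$ points. We show that in the worst case projections of spectrahedra improve on this by at most a constant factor in the exponent, even for semialgebraic bodies. For every large $N$ there is one such body, defined by monomials of degree at most four, that requires matrices of size $(2/\epsilon)^{cN}$ for all $0<\epsilon\leq 1$. Here $c>0$ is an absolute constant. The same body has no exact lifted description by linear matrix inequalities and finitely many arbitrary convex sets of dimension at most $cN$. This strengthens Scheiderer's disproof of the Helton--Nie conjecture. For quartic optimization on a graph of maximum degree three, with six variables per vertex, we show that the best exponent of $1/\epsilon$ grows linearly with the treewidth.
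\end{abstract}

\maketitle

\section{Introduction}
Let $L$ be an affine map from a real vector space to the symmetric $m\times m$ matrices. The solution set of the inequality $L(v)\succeq 0$ is a \textit{spectrahedron}, and we call any affine image of it a \textit{projection of a spectrahedron of size $m$}. Optimizing a linear function over such a set is a semidefinite program with matrices of this size.

Helton and Nie \cite{HN} conjectured that all convex semialgebraic sets arise in this way. Scheiderer \cite{Sch} disproved this, and further counterexamples are in \cite{BKT,Faw}. For optimization, little would be lost if one of the following two weaker statements were true.

The first is that convex semialgebraic sets have small \textit{approximate} representations. For a convex body $K=-K\subseteq\R^N$ let $\sd(K,\epsilon)$ be the least size of a projection of a spectrahedron $S$ with
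$$K\subseteq S\subseteq(1+\epsilon)K.$$
The convex hull of a net gives $\sd(K,\epsilon)\leq(5/\epsilon)^N$ for $\epsilon\leq1$. This uses neither matrix inequalities nor semialgebraicity, and lifting often does exponentially better. The disc has polyhedral approximations of size $O(\log(1/\epsilon))$ \cite{BTN}, and the matrix logarithm has small semidefinite approximations \cite{FSP}.

The second is that only a few building blocks are missing. Projections of spectrahedra are stable under the usual convex operations, including conic hulls and convex hulls of finite unions, by Netzer and Sinn \cite{NS}. One might hope to reach all convex semialgebraic sets after adding some convex sets of small dimension to this calculus.

We prove that both statements fail, and that they fail as strongly as possible up to an absolute constant $c>0$. For each sufficiently large $N$ we find a semialgebraic body $K\subseteq\R^N$ with
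$$\sd(K,\epsilon)\geq(2/\epsilon)^{cN}\quad\text{for all }0<\epsilon\leq1$$
(Theorem \ref{main}). The exponent is linear in the dimension of the space containing $K$, and the same body works at every accuracy. This body cannot be built from spectrahedra and convex sets of dimension at most $cN$, even if these are neither closed nor semialgebraic (Corollary \ref{calculus}). We also identify what governs the exponent for sparse quartic optimization on a cube. For the bodies attached below to graphs of maximum degree three it grows linearly with the treewidth, and for arbitrary graphs this holds up to a polylogarithmic factor (Theorem \ref{treewidth}). The constants are not optimized, and we obtain nothing in small dimensions.

Lower bounds for semidefinite lifts of polytopes were proved by Bri\"et, Dadush and Pokutta \cite{BDP} by counting, and by Lee, Raghavendra and Steurer \cite{LRS} from lower bounds for sums of squares. Exponential bounds for matchings and for constraint satisfaction problems are in \cite{OAI} and \cite{KL}, and bounds for certain polytopes of given treewidth are in \cite{FMP}. For a fixed polytope, however, the size stays bounded as $\epsilon\to0$. Approximations of separable states in growing dimension are studied in \cite{GHR}. Our proof adapts the smoothing method of \cite{OAI}; see Remark \ref{difference}.

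\section{Results}
We treat both statements at once. A \textit{$k$-description of type $(m,t)$} of a set $S$ is an identity
$$S=\pi(P),\qquad P=\{v\mid L_0(v)\succeq0,\ L_1(v)\in C_1,\ldots,L_t(v)\in C_t\}.$$
Here $\pi$ and the $L_j$ are affine maps, $L_0(v)$ has size $m$, and the $C_j\subseteq\R^{k+1}$ are convex cones that contain $0$ but need not be closed. For $t=0$ we get the projections of spectrahedra of size $m$. We write $\cc$ for the conic hull and $\|\cdot\|_F$ for the Frobenius norm.

The first two propositions are variants of the factorization theorem of \cite{GPT} and the rescaling in \cite{BDP}.

\begin{Prop}\label{dual}
Let $S\neq\emptyset$ have a description as above. An affine function $\phi$ is nonnegative on $S$ if and only if there are $a\geq0$, $A\succeq0$ and linear forms $\lambda_j$, nonnegative on $L_j(P)$, such that
$$\phi(\pi(v))=a+\tr(AL_0(v))+\sum_{j=1}^t\lambda_j(L_j(v))\quad\text{for all }v\in P.$$
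\end{Prop}
\begin{proof}
The condition is clearly sufficient. For the converse fix $v_0$ in the relative interior of $P$. Let $C_0'$ be the cone of positive semidefinite matrices vanishing on $\ker L_0(v_0)$, and let $C_j'=\cc(L_j(P))$ for $j\geq1$. With $C'=\prod_jC_j'$ and $L=(L_0,\ldots,L_t)$ we have $P=L^{-1}(C')$, and $L(v_0)$ is an interior point of $C'$ in its span $U$. The convex set
$$\{(L(v)-u,\ \phi(\pi(v))+s)\mid v\in L^{-1}(U),\ u\in C',\ s>0\}\subseteq U\times\R$$
misses the origin. Separation gives a pair $(\lambda,\mu)\neq0$ with $\mu\geq0$, $\lambda\geq0$ on $C'$, and $\mu\,\phi\circ\pi\geq\lambda\circ L$ on $L^{-1}(U)$. If $\mu=0$, then $\lambda(L(v_0))\leq0$ and so $\lambda=0$. Hence we may take $\mu=1$. The affine function $\phi\circ\pi-\lambda\circ L$ is nonnegative on the affine space $L^{-1}(U)$, so it equals a constant $a\geq0$ there. Finally, a nonnegative linear form on $C_0'$ is given by a positive semidefinite matrix.
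\end{proof}

\begin{Prop}\label{factor}
Let $S$ have a $k$-description of type $(m,t)$ and contain a convex body $K$. Let $(\phi_x)$ be a family of affine functions with $\phi_x\geq0$ on $S$ and $\phi_x\leq3$ on $K$. For $0<\eta\leq1$ put
$$m'=m+1+t(13t/\eta)^{k+1}.$$
Then there are positive semidefinite matrices $A(x)$ and $B(w)$, where $B$ is a Borel function on $K$, such that for all $x$ and all $w\in K$
$$|\tr(A(x)B(w))-\phi_x(w)|\leq\eta,\qquad\tr A(x)\leq4,\qquad\tr B(w)\leq m'.$$
\end{Prop}
\begin{proof}
The $\phi_x$ are uniformly bounded on $K$, so they have a common Lipschitz constant. Thus there is a Borel map from $K$ to a finite set $W\subseteq K$ that changes each $\phi_x$ by at most $\eta/2$. It suffices to define $B$ on $W$, with error at most $\eta/2$.

For $w\in W$ choose $v_w\in P$ with $\pi(v_w)=w$. Proposition \ref{dual} gives
$$\phi_x(w)=a_x+\tr(A_xL_0(v_w))+\sum_{j=1}^t\lambda_{x,j}(L_j(v_w)),$$
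with all summands in $[0,3]$. The first two form a positive semidefinite factorization of size $m+1$. For fixed $j$, the functions $g_w\colon x\mapsto\lambda_{x,j}(L_j(v_w))$ span a space of dimension at most $k+1$. Among them choose a maximal family $g^1,g^2,\ldots$ with pairwise distances greater than $\eta/2t$ in the supremum norm. By comparing volumes, it has at most $(1+12t/\eta)^{k+1}$ members. Replace $g_w$ by a nearest member $g^i$. The value $g^i(x)$ is the trace of the product of $\operatorname{diag}(g^1(x),g^2(x),\ldots)$ with the $i$-th diagonal matrix unit. Taking block matrices, we get $A$ and $B$ of size at most $m'$, with error at most $\eta/2$.

Compress all matrices to the sum of the ranges of the $B(w)$. Among the convex combinations of the $B(w)$ choose one of maximal determinant. After a congruence of the $B(w)$, and the inverse transposed congruence of the $A(x)$, it is the identity matrix $\mathbf 1$. Then $\tr A(x)\leq3+\eta$. The derivative of $\det((1-s)\mathbf 1+sB(w))$ at $s=0$ is not positive, which gives $\tr B(w)\leq m'$.
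\end{proof}

Let $0<\delta\leq1$. A \textit{$\delta$-gadget} consists of compact sets $X,Y$ in Euclidean spaces, each with a probability measure, and of probability measures $\nu_{x,z}$ on $Y$ that depend in a Borel way on $x\in X$ and $z\in\{\pm1\}$. We require that the averages $T_zg(x)=\int g\,d\nu_{x,z}$ satisfy
\begin{equation}\label{gadget}
\|T_zg\|_2\leq2\|g\|_2,\qquad\|T_1g-T_{-1}g\|_2\leq12\sqrt\delta\,\|g\|_2
\end{equation}
for all bounded Borel functions $g$ on $Y$. The norms are those of $L^2(X)$ and $L^2(Y)$. Summing over entries, (\ref{gadget}) extends to matrix valued $g$, where $\|g\|_2$ now means the $L^2$-norm of $\|g\|_F$.

For $z\in\{\pm1\}^r$ and $I\subseteq\{1,\ldots,r\}$ write $z^I=\prod_{i\in I}z_i$. A \textit{pseudo-expectation of level $D$} is a linear form $\Lambda$ on the real functions on $\{\pm1\}^r$ with
$$\Lambda(1)=1,\qquad|\Lambda(z^I)|\leq1\text{ for all }I,\qquad\left(\Lambda(z^Iz^J)\right)_{|I|,|J|\leq D}\succeq0.$$
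Expanding $f$ in the monomials $z^I$ shows that $|\Lambda(f)|\leq2^r\max|f|$.

\begin{Prop}\label{lift}
Fix a $\delta$-gadget and a pseudo-expectation $\Lambda$ of level $D$. Let $A(x)$ and $B(y)$, for $x\in X^r$ and $y\in Y^r$, be positive semidefinite matrices with $\tr A(x)\leq4$ and $\tr B(y)\leq m'$, and let $B$ be Borel. Put
$$f_x(z)=\int\tr(A(x)B(y))\,d\nu_{x_1,z_1}(y_1)\cdots d\nu_{x_r,z_r}(y_r).$$
Then $\Lambda(f_x)\geq-4\cdot10^r\,m'\,\delta^{(D+1)/4}$ for some $x\in X^r$.
\end{Prop}
\begin{proof}
First note that positive semidefinite matrices $R,R'$ satisfy
\begin{equation}\label{root}
\|(R-R')^2\|_F\leq\|R^2-R'^2\|_F.
\end{equation}
Indeed, if $u$ is a unit eigenvector of $R-R'$ with eigenvalue $d$, then $|u^T(R^2-R'^2)u|=|d|\,u^T(R+R')u\geq d^2$. Now sum the squares over an orthonormal eigenbasis. (This is the argument of Powers and St\o rmer \cite{PS}.)

We next treat a single coordinate. Let $Z$ be a bounded Borel function on $Y$ with positive semidefinite values. Define functions on $X$ by
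$$R_z=(T_zZ)^{1/2},\qquad G=\tfrac12(R_1+R_{-1}),\qquad H=\tfrac12(R_1-R_{-1}),$$
$$U=\begin{pmatrix}G&\delta^{-1/4}H\end{pmatrix},\qquad Z'=U^TU.$$
Since $R_z=G+zH$, we have
\begin{equation}\label{step}
T_zZ=\begin{pmatrix}\mathbf 1\\ \delta^{1/4}z\mathbf 1\end{pmatrix}^TZ'\begin{pmatrix}\mathbf 1\\ \delta^{1/4}z\mathbf 1\end{pmatrix}.
\end{equation}
Also $0\preceq G^2\preceq G^2+H^2=\frac12(T_1Z+T_{-1}Z)$. Together with (\ref{root}) this gives
\begin{align*}
\|Z'\|_F=\|UU^T\|_F&\leq\|G^2\|_F+\delta^{-1/2}\|H^2\|_F\\
&\leq\tfrac12\|T_1Z+T_{-1}Z\|_F+\tfrac14\delta^{-1/2}\|T_1Z-T_{-1}Z\|_F.
\end{align*}
So $\|Z'\|_2\leq5\|Z\|_2$, by (\ref{gadget}).

Now start with $Z_0=B$. Obtain $Z_i(x_1,\ldots,x_i,y_{i+1},\ldots,y_r)$ by applying this construction to $Z_{i-1}$ in the variable $y_i$, with all other variables fixed. Each $Z_i$ is bounded, Borel and positive semidefinite. Fubini's theorem gives $\|Z_r\|_2\leq5^rm'$, so we can fix $x\in X^r$ with $\|Z_r(x)\|_F\leq5^rm'$.

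The matrix $Z_r(x)$ consists of blocks $Z_{IJ}$ of the same size as $B$, indexed by subsets $I,J\subseteq\{1,\ldots,r\}$. The outer factors in (\ref{step}) do not depend on $y$, so they commute with all later integrations. Using (\ref{step}) $r$ times we find
$$f_x(z)=\sum_{I,J}\delta^{(|I|+|J|)/4}M_{IJ}\,z^Iz^J,\qquad M_{IJ}=\tr(A(x)Z_{IJ}).$$
Writing $Z_{IJ}=U_I^TU_J$ shows that $M$ is the Gram matrix of the $U_IA(x)^{1/2}$, so $M\succeq0$. Hence $\Lambda$ is nonnegative on the sum of the terms with $|I|,|J|\leq D$. On any other term it is at least $-\delta^{(D+1)/4}|M_{IJ}|$. Finally,
$$\sum_{I,J}|M_{IJ}|\leq4\sum_{I,J}\|Z_{IJ}\|_F\leq4\cdot2^r\|Z_r(x)\|_F\leq4\cdot10^rm',$$
which proves the claim.
\end{proof}

Points and lines in a square provide gadgets for all small $\delta$. This is the classical smoothing property of the Radon transform.

\begin{Prop}\label{lines}
Let $0<\delta\leq\frac12$, and give $X=[-\frac14,\frac14]^2$ and $Y=[-1,1]^2$ the uniform measures. Let $\nu_{x,z}$ be the distribution of the point $(s,\ x_1s+x_2+\delta z)$, for $s$ uniform in $[-1,1]$. This is a $\delta$-gadget.
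\end{Prop}
\begin{proof}
Extend $g$ by zero to $\R^2$, so that $\int g^2=4\|g\|_2^2$ and
$$T_zg(x)=\tfrac12\int g(s,\ x_1s+x_2+\delta z)\,ds$$
is defined for all $x\in\R^2$. The Cauchy--Schwarz inequality gives $\int(T_zg)^2dx_2\leq\frac12\int g^2$ for each $x_1$. The measure on $X$ has density $4$, and $x_1$ ranges over an interval of length $\frac12$. So $\|T_zg\|_2^2\leq\int g^2=4\|g\|_2^2$.

Let $h=T_1g-T_{-1}g$. Taking Fourier transforms in the second variable,
$$\widehat h(x_1,\xi)=i\sin(2\pi\delta\xi)\int e^{2\pi i\xi x_1s}\,\widehat g(s,\xi)\,ds.$$
For $\xi\neq0$, Plancherel's theorem in the variable $s$ yields
$$\int|\widehat h(x_1,\xi)|^2dx_1=\frac{\sin^2(2\pi\delta\xi)}{|\xi|}\int|\widehat g(s,\xi)|^2ds\leq2\pi\delta\int|\widehat g(s,\xi)|^2ds.$$
Integrating over $\xi$ gives $\int h^2\leq2\pi\delta\int g^2$. Thus $\|h\|_2^2\leq32\pi\delta\|g\|_2^2\leq144\,\delta\|g\|_2^2$.
\end{proof}

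\begin{Rem}\label{difference}
Testing a factorization against a pseudo-expectation goes back to \cite{LRS}. Proposition \ref{lift} is a variant of the Fourier smoothing theorem in \cite{OAI}, and the idea of bounding the Frobenius norm of a weighted Gram matrix one coordinate at a time is from there. We use matrix square roots in place of its orthogonal splitting lemma. The essential difference lies in the gadget. In \cite{OAI} a better gadget needs a larger graph. In Proposition \ref{lines} two real variables suffice for every $\delta$, and $\delta z$ is an affine function of them. The next proposition turns this into quartics that are nonnegative everywhere and use only a bounded number of monomials per equation.
\end{Rem}

For a finite set $\cA$ of monomials in $n$ variables put $\ev(y)=(a(y))_{a\in\cA}$ and
$$K(\cA)=\conv\{\pm\ev(y)\mid y\in[-1,1]^n\}\subseteq\R^{\cA}.$$
This is a symmetric convex semialgebraic body. Linear forms on $\R^\cA$ correspond to polynomials $p$ in the span of $\cA$, and the maximum of such a form on $K(\cA)$ is the maximum of $|p|$ on the cube.

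A \textit{parity system} on $\{\pm1\}^r$ is a list of equations $z^{I_j}=c_j$, for $j=1,\ldots,e$, with $c_j=\pm1$ and $1\leq|I_j|\leq3$. It has \textit{gap $\gamma$} if each $z$ violates at least $\gamma e$ of them. It has \textit{level $D$} if some pseudo-expectation of level $D$ satisfies $\Lambda(z^{I_j})=c_j$ for all $j$.

\begin{Prop}\label{parity}
Consider a parity system on $\{\pm1\}^r$ of gap $\gamma>0$ and level $D$. Assume that for each $j$ the set $\cA$ contains all monomials of degree at most four in the variables $y_{i,1},y_{i,2}$ with $i\in I_j$. Let $0<\epsilon\leq\gamma/1600$ and $K(\cA)\subseteq S\subseteq(1+\epsilon)K(\cA)$. If $S$ has a $k$-description of type $(m,t)$, then
$$m+1+t\left(\frac{2^{r+5}t}{\epsilon}\right)^{k+1}\ \geq\ \frac{\epsilon}{8\cdot10^r}\left(\frac{\gamma}{100\,\epsilon}\right)^{(D+1)/16}.$$
\end{Prop}
\begin{proof}
List the elements of $I_j$ as $a,b,d$, filling up with the index $0$ if $|I_j|<3$. For $u\in\R^r$ put $u_0=1$ and
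$$q_j(u)=(u_au_b-c_ju_d)^2+\sum_{i\in I_j}(u_i^2-1)^2,\qquad q=\frac1e\sum_{j=1}^eq_j.$$
On $\{\pm1\}^r$ we have $q_j=2-2c_jz^{I_j}$, so $\Lambda(q)=0$.

We claim that $q\geq\gamma/2$ on all of $\R^r$. Suppose the sign vector of $u$ violates equation $j$, where $0$ counts as positive. If $|u_i|\leq\frac12$ for some $i\in I_j$, then $q_j(u)\geq\frac9{16}$. Otherwise $u_au_b$ and $-c_ju_d$ have the same sign, and $q_j(u)\geq(\frac14+\frac12)^2=\frac9{16}$. Since all $q_j$ are nonnegative, the claim follows.

Use the gadget of Proposition \ref{lines} with $\delta=(100\,\epsilon/\gamma)^{1/4}\leq\frac12$. For $x\in X^r$ define
$$\tau_i=y_{i,2}-x_{i,1}y_{i,1}-x_{i,2},\qquad p_x(y)=\delta^4\left(q(\tau/\delta)-\gamma/2\right).$$
The polynomial $p_x$ is nonnegative and lies in the span of $\cA$. On the cube we have $|\tau_i|\leq\frac32$, so with $\tau_0=\delta$
$$\delta^4q_j(\tau/\delta)=(\tau_a\tau_b-c_j\delta\tau_d)^2+\sum_{i\in I_j}(\tau_i^2-\delta^2)^2\leq9+3\cdot\tfrac{81}{16}<25.$$
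The linear form $\ell_x$ corresponding to $1-p_x/25$ therefore satisfies $|\ell_x|\leq1$ on $K(\cA)$. Hence $\phi_x=1+\epsilon-\ell_x$ is nonnegative on $S$ and at most $3$ on $K(\cA)$.

Apply Proposition \ref{factor} with $\eta=2^{-r-1}\epsilon$. The resulting $m'$ is at most the left side of the asserted inequality. Form $f_x$ as in Proposition \ref{lift} from $A(x)$ and $B(\ev(y))$, setting any further variables of $\cA$ to zero. On the support of $\nu_{x_1,z_1}\times\cdots\times\nu_{x_r,z_r}$ we have $\tau=\delta z$, and therefore
$$\phi_x(\ev(y))=\epsilon+\frac{\delta^4}{25}\left(q(z)-\frac\gamma2\right).$$
The value of $\Lambda$ on the right side is $\epsilon-\gamma\delta^4/50=-\epsilon$. So $\Lambda(f_x)\leq-\epsilon+2^r\eta=-\epsilon/2$ for every $x$. Proposition \ref{lift} now gives $\epsilon/2\leq4\cdot10^rm'\delta^{(D+1)/4}$, as desired.
\end{proof}

We need the following theorem of Grigoriev \cite{Gri} and Schoenebeck \cite{Scho} on random parity systems. \textit{There are an integer $\Delta$ and a number $\alpha>0$ such that for all large $r$ some system of $\Delta r$ equations on $\{\pm1\}^r$, each with $|I_j|=3$, has gap $\frac38$ and level at least $\alpha r$.}

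\begin{Thm}\label{main}
There are constants $c>0$ and $N_0$ with the following property. For every $N\geq N_0$ there is a set $\cA$ of $N$ monomials of degree at most four such that the body $K=K(\cA)\subseteq\R^N$ satisfies
$$(2/\epsilon)^{cN}\leq\sd(K,\epsilon)\leq(5/\epsilon)^N\quad\text{for all }0<\epsilon\leq1.$$
The upper bound holds for every symmetric convex body in $\R^N$.
\end{Thm}
\begin{proof}
The upper bound is standard. Put $\rho=\epsilon/(1+\epsilon)$ and take a maximal $\rho$-separated set $W\subseteq K$ for the norm with unit ball $K$. Then $|W|\leq(1+2/\rho)^N\leq(5/\epsilon)^N$ and $K\subseteq W+\rho K$. Comparing support functions gives $(1-\rho)K\subseteq\conv W$. So we can use $S=(1+\epsilon)\conv W$, an image of a simplex with $|W|$ facets.

For the lower bound fix an integer $b\geq2$ with $b^{\alpha/4}\geq40$. Put $C=\Delta\binom{3b+4}4$ and $r=\lfloor N/C\rfloor$, and take a system as in the theorem just quoted. Introduce variables $y_{i,1},\ldots,y_{i,b}$ for each $i\leq r$. For each equation take all monomials of degree at most four in its $3b$ variables. These are at most $Cr\leq N$ monomials. We obtain $\cA$ by adding new variables, as monomials of degree one, until there are exactly $N$.

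First let $\epsilon$ be small. Choose $\epsilon_0\leq\frac38\cdot\frac1{1600}$, depending only on $\alpha$, such that
$$\frac1{10}\left(\frac3{800\,\epsilon}\right)^{\alpha/16}\geq\left(\frac2\epsilon\right)^{\alpha/32}\quad\text{for }\epsilon\leq\epsilon_0.$$
For these $\epsilon$, Proposition \ref{parity} with $t=0$ gives $\sd(K,\epsilon)+1\geq\frac\epsilon8(2/\epsilon)^{\alpha r/32}$. As $\sd(K,\epsilon)\geq1$, it follows that
$$\sd(K,\epsilon)\geq(2/\epsilon)^{\alpha r/32-4}\geq(2/\epsilon)^{\alpha r/64},$$
provided $\alpha r\geq256$.

Now let $\epsilon_0\leq\epsilon\leq1$, and let $K\subseteq S\subseteq2K$ with $S$ of size $m$. Here the usual Boolean index gadget suffices; compare \cite{KL} for bounds at constant accuracy. Take $X=\{1,\ldots,b\}$ and $Y=\{\pm1\}^b$ with the uniform measures, and let $\nu_{x,z}$ be uniform on the points with $x$-th coordinate $z$. In terms of Fourier coefficients, $T_zg(x)=\widehat g(\emptyset)+z\,\widehat g(\{x\})$. By Parseval's identity this is a $\frac1b$-gadget.

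Replacing $z$ by $-z$ exchanges the satisfied and the violated equations. So $|\frac1e\sum_jc_jz^{I_j}|\leq\frac14$ on $\{\pm1\}^r$, and by multilinearity also on $[-1,1]^r$. For $x\in X^r$ let $\ell_x$ be the linear form corresponding to
$$\frac4e\sum_{j=1}^ec_j\prod_{i\in I_j}y_{i,x_i}.$$
Then $|\ell_x|\leq1$ on $K$, so Proposition \ref{factor} applies to $\phi_x=2-\ell_x$ with $\eta=2^{-r}$. If $y_{i,x_i}=z_i$ for all $i$, then $\phi_x(\ev(y))=2-\frac4e\sum_jc_jz^{I_j}$, on which $\Lambda$ takes the value $-2$. Thus $\Lambda(f_x)\leq-1$ for all $x$, and Proposition \ref{lift} gives
$$1\leq4\cdot10^r(m+1)\,b^{-\alpha r/4}\leq4^{1-r}(m+1).$$
For $r\geq3$ we get $m\geq2^r\geq(2/\epsilon)^{r/\log_2(2/\epsilon_0)}$.

For large $N$ we have $r\geq N/2C$. So both cases are covered by
$$c=\frac1{2C}\min\left\{\frac\alpha{64},\ \frac1{\log_2(2/\epsilon_0)}\right\}.\qedhere$$
\end{proof}

\begin{Rem}
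The construction in \cite{NS} represents the convex hull of $t$ projections of spectrahedra of size $m$ in $\R^N$ with size $t(m+2N+2)$. So if $K$ is approximated by cutting it into $t$ pieces and relaxing each piece separately, then $t(m+2N+2)\geq(2/\epsilon)^{cN}$, however the pieces and the relaxations are chosen.
\end{Rem}

\begin{Cor}\label{calculus}
Let $K\subseteq\R^N$ and $c$ be as constructed for Theorem \ref{main}, and let $k\leq cN$. Then $K$ cannot be obtained from spectrahedra and arbitrary convex subsets of $\R^k$ by finitely many of the following operations: products, intersections, affine images and preimages, conic hulls, convex hulls of finite unions, polars and closures.

Moreover, there is $c'>0$, depending only on $N$, such that every set between $K$ and $(1+\epsilon)K$ with a $k$-description of type $(m,t)$ satisfies $m+t+1\geq c'\epsilon^{-cN/(k+2)}$, for $0<\epsilon\leq1$.
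\end{Cor}
\begin{proof}
We begin with the second statement. It suffices to consider $\epsilon\leq\epsilon_0$. Proposition \ref{parity} gives
$$(m+t+1)^{k+2}\geq c''\epsilon^{\,k+2-\alpha r/16},$$
with $c''>0$ depending only on $N$. Since $k\leq cN\leq\alpha r/64$ and $\alpha r\geq256$, the exponent is at most $-cN$. This proves the bound. Letting $\epsilon\to0$, we see that $K$ itself has no $k$-description.

It remains to check that all sets obtained as in the first statement have one. A convex set $T\subseteq\R^k$ is described by $(w,1)\in\cc(T\times\{1\})$. Products, intersections, affine images and preimages are immediate. For the conic hull we use the device of \cite{NS}. Homogenize $\pi$ and all $L_j$ with a new variable $\lambda$. For each coordinate $w_i$ of the homogenized $\pi$ add the condition
$$\begin{pmatrix}\lambda&w_i\\w_i&\rho\end{pmatrix}\succeq0,$$
where $\rho$ is another new variable. The solutions with $\lambda>0$ give the positive multiples of points of $S$, and those with $\lambda=0$ give exactly the origin. As in \cite{NS}, the convex hull of a union of sets $S_i$ is a slice of the Minkowski sum of the cones $\cc(S_i\times\{1\})$. Proposition \ref{dual} is a $k$-description of the cone of nonnegative affine functions on $S$, since each $\lambda_j$ ranges over a convex cone in $\R^{k+1}$. The polar is a slice of this cone. Finally, after a translation the closure is the bipolar.
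\end{proof}

Let $G$ be a graph with at least one edge and without isolated vertices. Attach six variables to each vertex. Let $\cA_G$ consist of all monomials of degree at most four in the twelve variables of some edge, and write $K_G=K(\cA_G)$. So $K_G$ encodes the maximization of $|p|$ on a cube, for sums $p$ of quartics along the edges of $G$. The upper bound below is the junction tree construction; see \cite{WJ}, and \cite{BM} for its use in polynomial optimization. The lower bound uses Tseitin's parity systems, whose pseudo-expectations on expanders are due to Grigoriev \cite{Gri}.

\begin{Thm}\label{treewidth}
Let $h$ be the largest treewidth of a subgraph of $G$ with maximum degree at most three. There are $c_G,C_G>0$ such that
$$c_G\,(1/\epsilon)^{(h+1)/48-1}\leq\sd(K_G,\epsilon)\leq C_G\,(1/\epsilon)^{3(\tw(G)+1)}\quad\text{for all }0<\epsilon\leq1.$$
\end{Thm}

If $G$ has maximum degree at most three, then $h=\tw(G)$. In general $h\geq\tw(G)/\operatorname{polylog}\tw(G)$, by a theorem of Chekuri and Chuzhoy \cite{CC}.

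\begin{proof}
For the upper bound let $\Gamma\subseteq[-1,1]$ consist of $g+1$ equally spaced points, including $\pm1$. Put $Q=\conv\{\ev(y)\mid y\in\Gamma^n\}$, where $n$ is the number of variables. Fix a tree decomposition of $G$ of width $\tw(G)$. For each bag take a probability distribution on the $\Gamma$-valued assignments to its variables, and require that the marginals of adjacent bags agree. Gluing along the tree shows that any such family comes from a distribution on $\Gamma^n$. Since every edge lies in a bag, $Q$ is a linear image of the polytope of these families. So $Q$, and also $Q'=\conv(Q\cup-Q)$, has size $O(g^{6(\tw(G)+1)})$.

Let $p$ be in the span of $\cA_G$, with $\max|p|=1$ on the cube. Round a maximizer of $|p|$ to the nearest point of $\Gamma^n$. Coordinates equal to $\pm1$ do not move, and the partial derivatives in all other coordinates vanish at the maximizer. The second derivatives of $p$ are bounded in terms of $G$. So $|p|$ drops by $O(g^{-2})$, and $(1-O(g^{-2}))K_G\subseteq Q'\subseteq K_G$. Now take $g$ of order $\epsilon^{-1/2}$ and rescale $Q'$.

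For the lower bound we may assume $h\geq3$. Choose a connected subgraph $H$ of treewidth $h$ and maximum degree at most three, and signs $c_v$ on its vertices with product $-1$. Take one bit $z_{v,a}$ for each vertex $v$ and each edge $a$ of $H$ at $v$, and consider the equations
$$\prod_{a\ni v}z_{v,a}=c_v\quad\text{for each vertex }v,\qquad z_{u,a}z_{v,a}=1\quad\text{for each edge }a=uv.$$
Their product reads $1=-1$, so the system has a positive gap. Each vertex carries at most three bits, and we give each bit two of its six variables. Then $\cA_G$ satisfies the assumption of Proposition \ref{parity}. We show that the system has level $D=\lfloor h/3\rfloor$. As $D+1\geq(h+1)/3$, this gives the lower bound for small $\epsilon$, and thus for all $\epsilon\leq1$ after decreasing $c_G$.

Since $H$ is connected, the system becomes solvable if the equation of any one vertex $v$ is dropped. Let $\mathbb E_v$ denote the average over these solutions. They form a coset of a subgroup of $\{\pm1\}^r$, where $r$ is the number of bits. So either $\mathbb E_vz^I=0$, or $z^I$ is constant on them.

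By the theorem of Seymour and Thomas \cite{ST}, one can choose for each set $W$ of at most $h$ vertices a component $\beta(W)$ of $H-W$, such that $W\subseteq W'$ implies $\beta(W')\subseteq\beta(W)$. For a set $I$ of bits let $W_I$ be the set of vertices carrying them. If $|W_I|\leq h$, define
$$\Lambda(z^I)=\mathbb E_vz^I\quad\text{for some }v\in\beta(W_I),$$
and otherwise put $\Lambda(z^I)=0$. The choice of $v$ does not matter. Indeed, flipping both bits of each edge on a path from $v$ to $v'$ in $\beta(W_I)$ turns $\mathbb E_v$ into $\mathbb E_{v'}$ and changes no bit of $I$. Since $v\notin W_I$, the form $\Lambda$ satisfies all equations of the system.

Let $I,J,J'$ have at most $D$ elements each. On products of two of $z^I,z^J,z^{J'}$, the form $\Lambda$ agrees with $\mathbb E_v$ for any $v\in\beta(W_I\cup W_J\cup W_{J'})$. Hence $\Lambda(z^Iz^J)\neq0$ implies
$$\Lambda(z^Iz^J)=\pm1\quad\text{and}\quad\Lambda(z^Iz^{J'})=\Lambda(z^Iz^J)\,\Lambda(z^Jz^{J'}).$$
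So $\Lambda(z^Iz^J)\neq0$ defines an equivalence relation, and the matrix $(\Lambda(z^Iz^J))_{|I|,|J|\leq D}$ is block diagonal. The block of the class of $J$ equals $uu^T$, where $u_I=\Lambda(z^Iz^J)$. Thus the matrix is positive semidefinite.
\end{proof}

\begin{Ex}
If $G$ has maximum degree three, the dimension $N$ of $K_G$ is of the order of the number of vertices. For binary trees, $\sd(K_G,\epsilon)=O(\epsilon^{-6})$ as $\epsilon\to0$, whatever $N$ is. For large square pieces of the hexagonal lattice, the treewidth and hence the exponent of $1/\epsilon$ are of order $\sqrt N$. For large graphs from a family of three-regular expanders both are of order $N$. So any explicit family of such expanders gives explicit convex semialgebraic bodies whose exponent has the largest possible order.
\end{Ex}

\end{document}
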